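# The Growth-Subderivative Formula in Hilbert Spaces without Directional Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, the modulus of uniform quadratic growth equals the infimum of the strict second subderivative on the unit sphere. Adly and Rockafellar showed that this formula can fail in a Hilbert space and that directional compactness is sufficient for it. We replace their condition by a necessary and sufficient one, valid for every proper lower semicontinuous function and expressed through the strong strict second subderivative alone. It rests on an identity: wherever the function is prox-regular, the modulus is the lower semicontinuous envelope of that infimum along the subgradient graph. For prox-regular functions we also characterize, by a condition at a single point, when the formula holds under all compact quadratic perturbations. We then prove the formula, with no compactness assumption, for every fully amenable function with finite-dimensional outer space. This covers $C^2$ nonlinear programs with finitely many constraints under the Mangasarian–Fromovitz condition. Two examples mark the limits. The formula can fail at every point for a convex $C^{1,1}$ function, and it can fail for a quadratic form plus the Euclidean norm of a polynomial mapping into $\mathbb R^2$.

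**Keywords.** Uniform quadratic growth; strict second subderivative; prox-regularity; amenable functions; Hilbert spaces.

**AMS 2020 Subject Classification.** 49J52; 49J53; 90C30; 90C48.

**Contents**

1. Introduction
2. Basics
3. From the basic inequality to an exact identity
4. A counterexample in $\ell^2$: the formula can fail at every point
5. Necessary and sufficient conditions for the formula
6. An application to fully amenable functions
7. A conic example and the limits of amenability
8. Conclusion and perspectives

## 1 Introduction

Consider a proper lower semicontinuous function $f:\mathcal H\to(-\infty,\infty]$ on a real Hilbert space $\mathcal H\ne\{0\}$, and a pair $(\bar x,\bar v)$ in the graph of its limiting subdifferential $\partial f$. The *modulus of uniform quadratic growth* $\operatorname{uqg}f(\bar x|\bar v)$ is the supremum of the real numbers $s$ for which there are neighborhoods $X$ of $\bar x$ and $V$ of $\bar v$, and a number $\alpha>f(\bar x)$, such that
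$$
\begin{gathered}
f(x')\ge f(x)+\langle v,x'-x\rangle+\tfrac s2\|x'-x\|^2\\
\text{whenever } x,x'\in X,\ f(x)<\alpha,\ v\in V\cap\partial f(x).
\end{gathered}\tag{1.1}
$$
The function is *prox-regular* at $(\bar x,\bar v)$ when this modulus exceeds $-\infty$.

The infinitesimal counterpart of (1.1) is built from the quotients
$$
\Delta^2_\tau f(x|v)(\xi)=\frac2{\tau^2}\big[f(x+\tau\xi)-f(x)-\tau\langle v,\xi\rangle\big].
$$
Their lower limit, taken with moving base pairs and norm-convergent directions, is the *strong strict second subderivative* $d^2_{*,s}f$. We call
$$
\operatorname{crv}f(x|v):=\inf_{\|\xi\|=1}d^2_{*,s}f(x|v)(\xi)
$$
the *lower curvature* of $f$. The *growth-subderivative formula* is the equation
$$
\operatorname{uqg}f(\bar x|\bar v)=\operatorname{crv}f(\bar x|\bar v).\tag{1.2}
$$

Rockafellar [14] proved (1.2) in finite dimensions, after a qualitative result of Hang and Sarabi [9]. Applications to convexity in $\mathbb R^n$ are given by Phat and Rockafellar [12]. The Hilbert case was taken up by Adly and Rockafellar [1]. They showed that "$\le$" always holds and can be strict. Their main positive result [1, Theorem 5.5] gives equality under *directional compactness*, which requires that the quotients admit relatively compact sequences of approximate minimizers on the unit sphere. This condition fails even for some quadratic forms, although (1.2) holds for all $C^2$ functions. They ask for a weaker verifiable condition that applies to nonsmooth functions.

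Other infinite-dimensional results use different objects. Mordukhovich and Nghia [11] characterize tilt stability through second-order subdifferentials. Khanh, Khoa, Mordukhovich and Phat [10] relate growth to variational convexity and local monotonicity. The closest work to ours is that of Garrido [7]. He characterizes strong local maximal monotonicity, among locally maximal hypomonotone mappings, by graphical derivatives at neighboring points. He deduces a test for variational convexity of prox-regular functions under sequential weak lower semicontinuity. None of these papers decides when (1.2) holds.

We determine exactly when it does. Theorem 3.4 shows that, if $f$ is prox-regular at $(\bar x,\bar v)$, then
$$
\operatorname{uqg}f(\bar x|\bar v)=\liminf_{(x,v)\to(\bar x,\bar v)}\operatorname{crv}f(x|v),\tag{1.3}
$$
the limit being taken in the graph with $f(x)\to f(\bar x)$. Prox-regularity is itself equivalent to $d^2_{*,s}f(\bar x|\bar v)(0)=0$. This leads to Theorem 5.1, which makes no assumption beyond lower semicontinuity. Apart from the trivial case $\operatorname{crv}f(\bar x|\bar v)=-\infty$, formula (1.2) holds if and only if the subderivative vanishes in the zero direction and the lower curvature is lower semicontinuous at $(\bar x,\bar v)$.

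That criterion involves neighboring points. For prox-regular functions, Theorem 5.3 gives a condition at $(\bar x,\bar v)$ alone that is equivalent to the validity of (1.2) under all compact quadratic perturbations. Theorem 6.2 gives a sufficient condition that can be read off the data: $f=g\circ F$, where $F:\mathcal H\to\mathbb R^m$ is $C^2$, $g$ is convex and piecewise linear-quadratic, and the basic constraint qualification holds. Multipliers need not be unique, and the Hessians are subject to no compactness or Legendre condition.

The proof of (1.3) borrows from [7] the idea of differentiating a resolvent along segments. We add the observation that the domain may first be cut into countably many arbitrary pieces, with curvature measured only inside each piece. This refinement is what makes Theorem 6.2 accessible.

Section 2 collects the preliminary facts, and Section 3 proves (1.3). Section 4 shows that the lower limit in (1.3) may be needed at every point. Section 5 contains the two characterizations. Section 6 treats fully amenable functions, and Section 7 shows that the result does not extend to general convex outer functions.

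## 2 Basics

We write $\rightharpoonup$ for weak convergence and $|\cdot|$ for the Euclidean norm, and we set $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. The elements of $\partial f(x)$ are the weak limits of Fréchet subgradients at points $x_k\to x$ with $f(x_k)\to f(x)$.

Convergence in $\operatorname{gph}\partial f$ is always *attentive*. Thus $(x_k,v_k)\to(\bar x,\bar v)$ means convergence in norm together with $f(x_k)\to f(\bar x)$. Neighborhoods, lower limits and semicontinuity in the graph refer to this convergence. Constant sequences are allowed in lower limits.

A sequence $(x_k,v_k,\tau_k)$ is *admissible* if $(x_k,v_k)\to(\bar x,\bar v)$ in the graph and $0<\tau_k\to0$. We then write $\Delta_k:=\Delta^2_{\tau_k}f(x_k|v_k)$. By definition,
$$
d^2_{*,s}f(\bar x|\bar v)(\xi)=\inf\big\{\liminf_k\Delta_k(\xi_k):\ (x_k,v_k,\tau_k)\text{ admissible},\ \xi_k\to\xi\big\}.
$$
Restricting to $(x_k,v_k)=(\bar x,\bar v)$ gives the ordinary second subderivative $d^2f(\bar x|\bar v)$. Both are positively homogeneous of degree 2, because
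$$
\Delta^2_\tau f(x|v)(\lambda\xi)=\lambda^2\Delta^2_{\lambda\tau}f(x|v)(\xi)\qquad(\lambda>0).\tag{2.1}
$$

In sequential form, [1, Proposition 2.1] states that
$$
\operatorname{uqg}f(\bar x|\bar v)=\inf\big\{\liminf_k\Delta_k(\xi_k):\ (x_k,v_k,\tau_k)\text{ admissible},\ \|\xi_k\|=1\big\}.\tag{2.2}
$$
A diagonal choice realizes this infimum as the limit of a single sequence. The *basic inequality* [1, Proposition 3.3] is
$$
\operatorname{uqg}f\le\operatorname{crv}f\quad\text{on }\operatorname{gph}\partial f.\tag{2.3}
$$

Three more facts come directly from the definitions.

**Proposition 2.1.** *The following statements hold.*

*(i) The function $\operatorname{uqg}f$ is lower semicontinuous on the graph.*

*(ii) If $s<\operatorname{uqg}f(\bar x|\bar v)$, the sequence $(x_k,v_k,\tau_k)$ is admissible and $(\xi_k)$ is bounded, then $\Delta_k(\xi_k)\ge s\|\xi_k\|^2$ for large $k$.*

*(iii) If $(x_k,v_k)\to(\bar x,\bar v)$ in the graph and $\xi_k\to\xi$, then $d^2_{*,s}f(\bar x|\bar v)(\xi)\le\liminf_kd^2f(x_k|v_k)(\xi_k)$.*

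*Proof.* Suppose that (1.1) holds with $X$ and $V$ open. The same $s,X,V,\alpha$ then serve at every graph pair $(x,v)\in X\times V$ with $f(x)<\alpha$. This proves (i). For (ii), apply (1.1) with $x=x_k$ and $x'=x_k+\tau_k\xi_k$.

For (iii), let $c$ exceed the right side. For infinitely many $k$ there are $\tau_k<1/k$ and $\xi_k'$ with $\|\xi_k'-\xi_k\|<1/k$ and $\Delta_k(\xi_k')<c$. Hence the left side is at most $c$. ∎

## 3 From the basic inequality to an exact identity

### 3.1 The zero direction

Strict second subderivatives were used as tests of prox-regularity in $\mathbb R^n$ in [14]. In a Hilbert space, the zero direction provides such a test.

**Proposition 3.1.** *The value $d^2_{*,s}f(\bar x|\bar v)(0)$ is $0$ if $f$ is prox-regular at $(\bar x,\bar v)$, and $-\infty$ otherwise.*

*Proof.* The choice $\xi_k=0$ shows that the value is at most $0$. Under prox-regularity it is at least $0$ by Proposition 2.1(ii).

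Otherwise, (2.2) gives an admissible sequence and unit vectors $\xi_k$ with $0<n_k:=-\Delta_k(\xi_k)\to\infty$. Put $\varepsilon_k=\max\{n_k^{-1/4},\tau_k^{1/2}\}$. The directions $\varepsilon_k\xi_k$ and the steps $\tau_k/\varepsilon_k$ tend to zero. By (2.1), the corresponding quotients equal $-\varepsilon_k^2n_k\le-n_k^{1/2}$. ∎

### 3.2 Curvature along pieces and a parametrization of the graph

We now restrict the quotients to pairs of points lying in a common piece of the domain.

**Definition 3.2.** Let $\mathcal P$ be a finite or countable family of arbitrary sets covering $\operatorname{dom}f$. A real number $c$ is a *$\mathcal P$-curvature* at $(x,v)\in\operatorname{gph}\partial f$ in the unit direction $\xi$ if
$$
c=\lim_j\Delta^2_{\tau_j}f(x|v)(\xi_j)
$$
for some $0<\tau_j\to0$ and $\xi_j\to\xi$ such that one member of $\mathcal P$ contains $x$ and all the points $x+\tau_j\xi_j$. The infimum of these numbers, over all unit directions, is denoted by $\operatorname{crv}_{\mathcal P}f(x|v)$.

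Clearly $\operatorname{crv}f\le\operatorname{crv}_{\mathcal P}f$. The next lemma is a known property of prox-regular functions [13, 3]. We include a proof to make clear that weak lower semicontinuity plays no role.

**Lemma 3.3.** *Suppose that $f(0)=0$ and $0\in\partial f(0)$. Let $\varepsilon,r>0$, put*
$$
\Gamma=\{(x,v)\in\operatorname{gph}\partial f:\ \|x\|<\varepsilon,\ \|v\|<\varepsilon,\ f(x)<\varepsilon\},
$$
*and assume that*
$$
f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac r2\|x'-x\|^2\quad\text{for }(x,v)\in\Gamma,\ \|x'\|\le\varepsilon.\tag{3.1}
$$
*For $0<\lambda\le1/(2r)$, define*
$$
e(z)=\inf_{\|x\|\le\varepsilon}\Big\{f(x)+\frac1{2\lambda}\|x-z\|^2\Big\}.
$$
*Then there is $\delta>0$ such that every $z$ with $\|z\|<\delta$ equals $x+\lambda v$ for exactly one pair $(x,v)=(x(z),v(z))\in\Gamma$. On this ball, $x(\cdot)$ and $v(\cdot)$ are Lipschitz continuous, and*
$$
e(z)=f(x(z))+\tfrac\lambda2\|v(z)\|^2,\qquad\nabla e(z)=v(z).\tag{3.2}
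$$

*Proof.* Take $(x,v),(x',v')\in\Gamma$ and put $z=x+\lambda v$ and $z'=x'+\lambda v'$. Adding two instances of (3.1) gives $\langle z-z',x-x'\rangle\ge\frac12\|x-x'\|^2$. Hence
$$
\|x-x'\|\le2\|z-z'\|,\tag{3.3}
$$
which proves uniqueness and the Lipschitz property.

Suppose that $x$ attains $e(z)$. Comparison with the point $0$ gives
$$
f(x)+\frac1{2\lambda}\|x-z\|^2\le\frac1{2\lambda}\|z\|^2.
$$
Since $f(x)\ge-\frac r2\|x\|^2$, we obtain $\|x\|\le4\|z\|$ and $f(x)\le\|z\|^2/(2\lambda)$. Choose $\delta$ with $\max\{4\delta,5\delta/\lambda,\delta^2/(2\lambda)\}<\varepsilon$. If $\|z\|<\delta$, then $x$ is an interior minimizer, and so $(x,(z-x)/\lambda)\in\Gamma$.

It remains to find a minimizer. We use Stegall's principle [6, Chapter 1]: a proper lower semicontinuous function, bounded below on a closed ball of $\mathcal H$, attains its minimum there after addition of any linear functional from a suitable dense set. Thus $e(z)$ is attained for a dense set of points $z$. Approximate an arbitrary $z$ with $\|z\|<\delta$ by such points. Their minimizers form a Cauchy sequence by (3.3), and the limit attains $e(z)$ by lower semicontinuity. This proves existence and the first identity in (3.2).

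Finally, testing $e(z')$ with $x(z)$ gives
$$
e(z')\le e(z)+\langle v(z),z'-z\rangle+\frac1{2\lambda}\|z'-z\|^2.
$$
Exchanging $z$ and $z'$ and using the continuity of $v(\cdot)$ yields $\nabla e=v$. ∎

### 3.3 The exact identity

The gap in the basic inequality disappears once the infimum over directions is taken before the limit over base pairs.

**Theorem 3.4.** *Let $f$ be proper and lower semicontinuous, and let $(\bar x,\bar v)\in\operatorname{gph}\partial f$.*

*(i) If $f$ is prox-regular at $(\bar x,\bar v)$, then for every finite or countable cover $\mathcal P$ of $\operatorname{dom}f$,*
$$
\operatorname{uqg}f(\bar x|\bar v)=\liminf_{(x,v)\to(\bar x,\bar v)}\operatorname{crv}f(x|v)=\liminf_{(x,v)\to(\bar x,\bar v)}\operatorname{crv}_{\mathcal P}f(x|v).\tag{3.4}
$$

*(ii) With no further assumption, $\operatorname{uqg}f(\bar x|\bar v)$ is the supremum of the real numbers $s$ such that*
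$$
d^2_{*,s}f(x|v)(\xi)\ge s\|\xi\|^2\tag{3.5}
$$
*for all $\xi\in\mathcal H$ and all graph pairs $(x,v)$ in some neighborhood of $(\bar x,\bar v)$.*

*Proof.* (i) By Proposition 2.1(i) and (2.3), each term of (3.4) is at most the next. Fix a real number $s$ smaller than the last term. It suffices to prove growth at level $s$.

Translating the variable and subtracting an affine function preserve the quotients and attentive convergence. By (2.2) they also preserve the modulus. We may therefore assume that $\bar x=\bar v=0$ and $f(0)=0$. Choose $r$ and $\varepsilon$ so that (3.1) holds and $\operatorname{crv}_{\mathcal P}f>s$ on $\Gamma$. This is possible because, by lower semicontinuity of $f$, the sets $\Gamma$ form a base of attentive neighborhoods. Choose $0<\lambda\le1/(2r)$ with $\theta:=1+\lambda s>0$, and apply Lemma 3.3.

Let $z$ and $z+h$ have norm less than $\delta$. For $t\in[0,1]$ put
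$$
z_t=z+th,\qquad x_t=x(z_t),\qquad v_t=v(z_t).
$$
Lipschitz curves in a Hilbert space are differentiable almost everywhere and are the integrals of their derivatives. Moreover, a subset of $\mathbb R$ has at most countably many points that are isolated from the right. We apply the latter fact to the sets $\{t:x_t\in P\}$ with $P\in\mathcal P$. It follows that, for almost every $t$, the derivatives $\dot x_t,\dot v_t$ exist, and there are $\sigma_j\downarrow0$ such that one member of $\mathcal P$ contains $x_t$ and all the points $x_{t+\sigma_j}$.

Fix such a $t$. By (3.2),
$$
\begin{aligned}
&f(x_{t+\sigma})-f(x_t)-\langle v_t,x_{t+\sigma}-x_t\rangle\\
&\qquad=e(z_{t+\sigma})-e(z_t)-\sigma\langle v_t,h\rangle-\tfrac\lambda2\|v_{t+\sigma}-v_t\|^2\\
&\qquad=\tfrac{\sigma^2}2\big(\langle\dot v_t,h\rangle-\lambda\|\dot v_t\|^2\big)+o(\sigma^2)
=\tfrac{\sigma^2}2\langle\dot v_t,\dot x_t\rangle+o(\sigma^2),
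\end{aligned}
$$
where we used $h=\dot x_t+\lambda\dot v_t$. If $\dot x_t\ne0$, take the steps $\tau_j=\sigma_j\|\dot x_t\|$ and the directions $(x_{t+\sigma_j}-x_t)/\tau_j$. They show that $\langle\dot v_t,\dot x_t\rangle/\|\dot x_t\|^2$ is a $\mathcal P$-curvature at $(x_t,v_t)$. Thus $\langle\dot v_t,\dot x_t\rangle\ge s\|\dot x_t\|^2$, which is also true if $\dot x_t=0$.

It follows that $\langle h,\dot x_t\rangle\ge\theta\|\dot x_t\|^2$ almost everywhere. Hence $\|\dot x_t\|\le\|h\|/\theta$, and $\|x_t-x_0\|\le t\|h\|/\theta$ for all $t$. Therefore
$$
e(z+h)-e(z)-\langle v(z),h\rangle=\frac1\lambda\int_0^1\big(t\|h\|^2-\langle x_t-x_0,h\rangle\big)\,dt\ge\frac s{2\theta}\|h\|^2.\tag{3.6}
$$

Now let $(x,v)\in\Gamma$ and $x'\in\mathcal H$. Put $u=x'-x$, $z=x+\lambda v$ and $h=\theta u$. If $x,v,x'$ are sufficiently small, then $\|x'\|\le\varepsilon$ and (3.6) applies. Since $z+h-x'=\lambda(v+su)$, we get
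$$
\begin{aligned}
f(x')&\ge e(z+h)-\tfrac\lambda2\|v+su\|^2\\
&\ge f(x)+\tfrac\lambda2\|v\|^2+\theta\langle v,u\rangle+\tfrac{s\theta}2\|u\|^2-\tfrac\lambda2\|v+su\|^2\\
&=f(x)+\langle v,u\rangle+\tfrac s2\|u\|^2.
\end{aligned}
$$
This is (1.1).

(ii) If $f$ is not prox-regular at $(\bar x,\bar v)$, then (3.5) fails there at $\xi=0$ for every $s$, by Proposition 3.1. Both quantities are then $-\infty$. Otherwise $f$ is prox-regular at all nearby pairs, by Proposition 2.1(i). At these pairs, (3.5) holds for all $\xi$ exactly when $\operatorname{crv}f(x|v)\ge s$, and (i) applies. ∎

## 4 A counterexample in $\ell^2$: the formula can fail at every point

The counterexample in [1, Theorem 4.4] establishes failure at the origin. In view of (3.4), one might expect (1.2) to hold at least on a dense set. We show that it need not hold anywhere.

### 4.1 The construction

Let $(e_n)_{n\ge1}$ be the canonical basis of $\ell^2$, and put $\varepsilon_n=2^{-n}$. Fix a compact nowhere dense set $T\subset[1,2]$ of positive measure. There are $p,q\in(0,1]$ such that
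$$
\chi:=p\mathbf 1_{[0,1]}-\mathbf 1_T+q\mathbf 1_{[2,3]}
$$
satisfies $\int\chi(t)\,dt=\int t\chi(t)\,dt=0$. Hence $\chi=\psi''$ almost everywhere for a function $\psi\in C^{1,1}(\mathbb R)$ that vanishes outside $(0,3)$.

Choose smooth functions $\omega_n:\mathbb R\to[0,1]$ that vanish near $T$ and equal $1$ at distance at least $1/n$ from $T$. For positive numbers $r_n$ to be fixed, set
$$
\rho_n(x)=\prod_{j<n}\omega_n(x_j/r_j),\qquad h_n(x)=(1-\varepsilon_n)\rho_n(x)\,r_n^2\,\psi(x_n/r_n).
$$
The function $\rho_n$ has bounded first and second derivatives and does not depend on $r_n$. We can therefore choose $r_n\le\varepsilon_n$ inductively, so small that $|h_n|+\|\nabla h_n\|\le\varepsilon_n$ and that, on every line $y=x+t\xi$,
$$
\Big|\frac{d^2}{dt^2}h_n(y)-(1-\varepsilon_n)\rho_n(y)\chi(y_n/r_n)\xi_n^2\Big|\le\frac{\varepsilon_n}4\sum_{j\le n}\xi_j^2\quad\text{for a.e. }t.\tag{4.1}
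$$
Indeed, the other terms in the product rule carry a factor $r_n$ or $r_n^2$. Define
$$
f(x)=\tfrac12\|x\|^2+\sum_{n\ge1}h_n(x).\tag{4.2}
$$

### 4.2 A strict gap at every point

The cutoffs $\rho_n$ ensure that at most one coordinate has small curvature at any given point.

**Theorem 4.1.** *The function (4.2) is convex and has a Lipschitz continuous gradient. At every $x\in\ell^2$,*
$$
\operatorname{uqg}f(x|\nabla f(x))=0<\operatorname{crv}f(x|\nabla f(x)).
$$

*Proof.* The series and the series of gradients converge uniformly, so $f$ is $C^1$. The sets
$$
Z_n=\{x\in\operatorname{supp}\rho_n:\ x_n/r_n\in T\}
$$
are closed. They are pairwise disjoint, since $x\in\operatorname{supp}\rho_n$ implies $x_j/r_j\notin T$ for $j<n$. Let $a_n$ equal $\varepsilon_n/2$ on $Z_n$ and $1/2$ elsewhere.

By (4.1), the second derivatives of the $h_n$ along a line have summable uniform bounds. Since $\sum_{n\ge j}\varepsilon_n/4=\varepsilon_j/2$, summation gives
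$$
\sum_na_n(x+t\xi)\xi_n^2\le\frac{d^2}{dt^2}f(x+t\xi)\le3\|\xi\|^2\quad\text{for a.e. }t,\tag{4.3}
$$
the first derivative being Lipschitz in $t$. Thus $f$ and $\frac32\|\cdot\|^2-f$ are convex, and $\nabla f$ is Lipschitz continuous.

Fix $x$ and $N$. Because the sets $Z_n$ are closed, $a_n(y)\ge a_n(x)$ for $n\le N$ and $y$ near $x$. Taylor's formula with integral remainder and (4.3) yield
$$
d^2_{*,s}f(x|\nabla f(x))(\xi)\ge\sum_{n\le N}a_n(x)\xi_n^2.
$$
Letting $N\to\infty$ gives $\operatorname{crv}f(x|\nabla f(x))\ge\inf_na_n(x)$. This is positive because $x$ lies in at most one $Z_n$.

Convexity gives $\operatorname{uqg}f\ge0$. By Proposition 2.1(i), it suffices to prove the opposite inequality on a dense set. Take $x$ finitely supported, with $x_j/r_j\notin T$ for every $j$. Such points are dense. The numbers $x_j/r_j$ stay at a positive distance from $T$, so $\rho_n(x)=1$ for large $n$. If $n$ also lies beyond the support of $x$, then
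$$
f(x+te_n)=f(x)+\tfrac12t^2+(1-\varepsilon_n)r_n^2\psi(t/r_n).
$$
The second derivative equals $\varepsilon_n$ at almost every $t\in r_nT$. Hence there are points converging to $x$ at which $\operatorname{uqg}f\le\operatorname{crv}f\le\varepsilon_n$. Proposition 2.1(i) now gives $\operatorname{uqg}f(x|\nabla f(x))\le0$. ∎

## 5 Necessary and sufficient conditions for the formula

### 5.1 The exact replacement for directional compactness

Theorem 3.4 leaves only two possible obstructions to (1.2).

**Theorem 5.1.** *Let $f$ be proper and lower semicontinuous, and let $(\bar x,\bar v)\in\operatorname{gph}\partial f$. If $\operatorname{crv}f(\bar x|\bar v)=-\infty$, then (1.2) holds. Otherwise, (1.2) holds if and only if both of the following conditions are satisfied:*

*(a) $d^2_{*,s}f(\bar x|\bar v)(0)=0$;*

*(b) $\operatorname{crv}f$ is lower semicontinuous at $(\bar x,\bar v)$ relative to the graph.*

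*Proof.* The first assertion follows from (2.3). In the remaining case, (1.2) forces prox-regularity, which is equivalent to (a) by Proposition 3.1. Under (a), the identity (3.4) turns (1.2) into (b). ∎

Since the criterion is necessary, it is implied by directional compactness and by any other sufficient condition.

**Remark 5.2.** Neither condition can be omitted. The function of Theorem 4.1 satisfies (a) everywhere and (b) nowhere.

Conversely, let $f$ be the indicator of $\{0\}\cup\{e_n/n:n\ge1\}\subset\ell^2$. Every nonzero point of this set is isolated. Normalized differences of distinct points of the set converge weakly to $0$ as the points tend to $0$. Hence $\operatorname{crv}f\equiv\infty$, and (b) holds. However, for fixed $s\in\mathbb R$ and $\varepsilon>0$, the inequality in (1.1) fails for $x=e_n/n$, $v=-\varepsilon e_n$ and $x'=0$ when $n$ is large. Thus $\operatorname{uqg}f(0|0)=-\infty$. In particular, prox-regularity cannot be dropped from Theorem 3.4(i).

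### 5.2 Compact quadratic perturbations and a condition at one point

Write $d=d^2_{*,s}f(\bar x|\bar v)$. For a bounded self-adjoint operator $K$, put
$$
f_K(x)=f(x)+\tfrac12\langle K(x-\bar x),x-\bar x\rangle.
$$
The map $(x,v)\mapsto(x,v+K(x-\bar x))$ carries the graph of $\partial f$ onto that of $\partial f_K$. It preserves attentive convergence and adds $\langle K\xi,\xi\rangle$ to every quotient. In particular,
$$
\operatorname{crv}f_K(\bar x|\bar v)=\inf_{\|\xi\|=1}\{d(\xi)+\langle K\xi,\xi\rangle\}.
$$
Two further quantities are determined by $d$ alone:
$$
\begin{aligned}
\kappa_\infty&=\inf\big\{\liminf_kd(\eta_k):\ \|\eta_k\|=1,\ \eta_k\rightharpoonup0\big\},\\
R_s(\xi)&=\inf\big\{\liminf_k[d(\eta_k)-s\|\eta_k\|^2]:\ \eta_k\rightharpoonup\xi\ \text{ or }\ \eta_k\rightharpoonup-\xi\big\}.
\end{aligned}
$$
Condition (c) below is a relaxed inequality of Mosco type. Related comparisons of weak and strong limits are used for growth at a fixed base point in [5].

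**Theorem 5.3.** *If $f$ is prox-regular at $(\bar x,\bar v)$, the following assertions are equivalent:*

*(a) $f_K$ satisfies (1.2) at $(\bar x,\bar v)$ for every compact self-adjoint $K$;*

*(b) the same holds for every self-adjoint $K$ of finite rank;*

*(c) for every real $s<\kappa_\infty$, every admissible sequence and every $\xi_k\rightharpoonup\xi$,*
$$
\liminf_k\big[\Delta_k(\xi_k)-s\|\xi_k\|^2\big]\ge R_s(\xi).\tag{5.1}
$$

*Proof.* We omit the base pair from the notation. Clearly (a) implies (b).

Assume (c). Let $K$ be compact and self-adjoint, and let $s<\operatorname{crv}f_K$. The form of $K$ is weakly sequentially continuous, so $s<\kappa_\infty$. By homogeneity and Proposition 3.1, $d(\eta)-s\|\eta\|^2\ge-\langle K\eta,\eta\rangle$ for all $\eta$. Hence $R_s(\xi)\ge-\langle K\xi,\xi\rangle$ for all $\xi$.

Take a sequence realizing (2.2) for $f_K$, and pass to a subsequence with $\xi_k\rightharpoonup\xi$. Then
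$$
\operatorname{uqg}f_K=\lim_k\big[\Delta_k(\xi_k)+\langle K\xi_k,\xi_k\rangle\big]\ge s+R_s(\xi)+\langle K\xi,\xi\rangle\ge s.
$$
Together with (2.3), this proves (a).

Assume (b). Fix $s<\kappa_\infty$, a vector $\xi$ and a real number $c<R_s(\xi)$. We claim that some self-adjoint $K$ of finite rank satisfies
$$
\operatorname{crv}f_K\ge s,\qquad\langle K\xi,\xi\rangle\le-c.\tag{5.2}
$$
Put $K_0=-c\|\xi\|^{-4}\langle\xi,\cdot\rangle\xi$ if $\xi\ne0$, and $K_0=0$ if $\xi=0$. In both cases $\langle K_0\xi,\xi\rangle\le-c$, because $R_s(0)\le0$. Let $Q$ be the orthogonal projection onto $\xi^\perp$.

Suppose that the claim is false. We choose unit vectors $\eta_n$ inductively. Let $P_n$ be the orthogonal projection onto the span of $Q\eta_1,\dots,Q\eta_{n-1}$. The operator $K_0+nP_n$ satisfies the second condition in (5.2), so it violates the first. There is thus a unit vector $\eta_n$ with
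$$
d(\eta_n)+\langle K_0\eta_n,\eta_n\rangle+n\|P_n\eta_n\|^2<s.\tag{5.3}
$$
Since $d$ is bounded below on the unit sphere, $P_n\eta_n\to0$. For fixed $j$ and $n>j$, we have $\langle Q\eta_n,Q\eta_j\rangle=\langle P_n\eta_n,Q\eta_j\rangle\to0$. Hence $Q\eta_n\rightharpoonup0$, and along a subsequence $\eta_n\rightharpoonup t\xi$ for some $t\in\mathbb R$.

If $t\xi=0$, then (5.3) gives $\kappa_\infty\le s$. Otherwise (5.3) gives $\limsup_n[d(\eta_n)-s]\le ct^2$, and the sequence $\eta_n/|t|$ shows that $R_s(\xi)\le c$. Both conclusions are contradictions, so the claim holds.

By (b) and (5.2), $\operatorname{uqg}f_K\ge s$. Apply Proposition 2.1(ii) to $f_K$ at levels increasing to $s$. It shows that the left side of (5.1) is at least $-\langle K\xi,\xi\rangle\ge c$. Since $c<R_s(\xi)$ was arbitrary, (c) follows. ∎

**Remark 5.4.** We have $R_s(\xi)\le d(\xi)-s\|\xi\|^2$. Condition (c) therefore holds if, for each $s<\kappa_\infty$, the strict second subderivative of $f-\frac s2\|\cdot-\bar x\|^2$ is unchanged when the directions are allowed to converge weakly. The weak relaxation does not itself give a unit-sphere formula [1, Section 7], but in this way it can certify the strong one.

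## 6 An application to fully amenable functions

In this section we assume that $f=g\circ F$ near $\bar x$. The mapping $F$ takes values in $\mathbb R^m$ and is of class $C^2$. The function $g$ is proper, convex and *piecewise linear-quadratic*: its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. With $A=F'(\bar x)$, we impose the basic constraint qualification
$$
N_{\operatorname{dom}g}(F(\bar x))\cap\ker A^*=\{0\}.\tag{6.1}
$$
Following [15], we then call $f$ *fully amenable* at $\bar x$. We normalize $F(\bar x)=0$ and $g(0)=0$.

### 6.1 Multipliers and cells

Put $\Lambda(x,v)=\{y\in\partial g(F(x)):F'(x)^*y=v\}$. These sets are uniformly bounded for $x$ near $\bar x$ and $v$ bounded. Otherwise, normalizing an unbounded sequence of multipliers would contradict (6.1). Condition (6.1) also persists at nearby points of $\operatorname{dom}f$.

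At such a point $x$, we use the chain rules [15, Theorems 10.6 and 13.14] in the form
$$
\partial f(x)=F'(x)^*\partial g(F(x)),\tag{6.2}
$$
$$
d^2f(x|v)(\eta)\le d^2\tilde f(0|v)(\eta)+\max_{y\in\Lambda(x,v)}\langle y,F''(x)(\eta,\eta)\rangle,\tag{6.3}
$$
where $v\in\partial f(x)$ and $\tilde f(u)=g(F(x)+F'(x)u)$.

These rules are stated in [15] in finite dimensions, with equality in (6.3). To transfer them, restrict $f$ to $x+E$, where $E$ is a finite-dimensional subspace containing $v$, $\eta$ and $\operatorname{rge}F'(x)^*$. The restriction preserves the qualification condition, the multipliers and the right side of (6.3), and it can only increase the left side. This gives (6.3), and also (6.2) for Fréchet subgradients. Boundedness of the multipliers extends (6.2) to limiting subgradients.

Convexity of $g$ gives $f(x')\ge f(x)+\langle y,F(x')-F(x)\rangle$ for $y\in\Lambda(x,v)$. Thus $f$ is prox-regular at $(\bar x,\bar v)$. It is also continuous relative to its domain near $\bar x$, so attentiveness is automatic.

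Choose finitely many linear forms $\ell_i$ such that each polyhedron of $g$ containing $0$ is described near $0$ by some of the inequalities $\ell_i\le0$. A *cell* is a nonempty set obtained by prescribing the sign, $-$, $0$ or $+$, of every $\ell_i$. Each cell $C$ is a convex cone that is open in its linear span $L_C$. If $C\subset\operatorname{cl}C'$ and $C\ne C'$, then $L_C\subsetneq L_{C'}$.

Near $0$, the domain of $g$ coincides with a closed cone $D$ that is a union of cells. For each cell $C\subset D$, there are a vector $a_C$ and a quadratic form $q_C$ such that
$$
g(z)=\langle a_C,z\rangle+\tfrac12q_C(z)\qquad\text{for small }z\in\operatorname{cl}C.
$$
If $C\subset\operatorname{cl}C'\subset D$, then $q_{C'}=q_C$ on $L_C$. Since $C$ is open in $L_C$, we also have
$$
g(z')=g(z)+\langle y,z'-z\rangle+\tfrac12q_C(z'-z)\quad\text{for small }z,z'\in C,\ y\in\partial g(z).\tag{6.4}
$$

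For $z\in C\subset D$ and $w\in\mathbb R^m$, let $C_w$ be the cell containing $z+tw$ for small $t>0$. It does not depend on $z$: a form $\ell_i$ keeps its sign if it is nonzero on $C$, and otherwise takes the sign of $\ell_i(w)$. Moreover, $C\subset\operatorname{cl}C_w$.

Let $g_1=g'(0;\cdot)$, which is a polyhedral sublinear function. If $C_w\subset D$, then for small $z\in C$,
$$
g_1'(z;w)=\langle a_{C_w},w\rangle,\qquad g'(z;w)=\langle a_{C_w},w\rangle+O(|z||w|).
$$
Otherwise both derivatives are $\infty$. Consequently the polyhedron $Y_C:=\partial g_1(z)\subset\partial g(0)$ does not depend on $z\in C$, and
$$
\text{the Hausdorff distance between }\partial g(z)\text{ and }Y_C\text{ is }O(|z|)\text{ for }z\in C.\tag{6.5}
$$
Near $z$, the increment of $g_1$ is the support function of $Y_C$. Therefore $C_w\subset D$ exactly when $\langle\cdot,w\rangle$ attains its maximum on $Y_C$, and in that case
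$$
Y_{C_w}=\operatorname*{argmax}_{y\in Y_C}\langle y,w\rangle.\tag{6.6}
$$

Finally, put $\Lambda_C=\{y\in Y_C:A^*y=\bar v\}$. This is a compact subset of $\Lambda(\bar x,\bar v)$. We say that a cell $C\subset D$ is *reached by* $(x_k)$ if $\Lambda_C\ne\emptyset$, $x_k\to\bar x$ and $F(x_k)\in C$ for all $k$. In that case, (6.2) and (6.5) provide $v_k\in\partial f(x_k)$ with $v_k\to\bar v$. For any such $v_k$, every cluster point of multipliers $y_k\in\Lambda(x_k,v_k)$ belongs to $\Lambda_C$.

### 6.2 Passing to a larger cell

Directions can escape because the dimension of $\operatorname{rge}F'(x_k)+L_C$ may drop in the limit. Degeneracy of this kind is a known difficulty for tilt stability in finite dimensions [8, 4]. The next lemma removes it by moving the base points.

**Lemma 6.1.** *Let $C$ be reached by $(x_k)$, and let $w\in\mathbb R^m$ satisfy*
$$
\operatorname{dist}\big(w,\operatorname{rge}F'(x_k)+L_C\big)\to0.
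$$
*Then there is a cell $C'$, reached by some sequence, such that*
$$
C\subset\operatorname{cl}C',\qquad\Lambda_{C'}\subset\operatorname*{argmax}_{y\in\Lambda_C}\langle y,w\rangle.
$$
*If $w\notin\operatorname{rge}A+L_C$, then $C'\ne C$.*

*Proof.* The space $N=\operatorname{rge}A^*$ is finite-dimensional and contains $\bar v$. Let $y^0$ maximize $\langle\cdot,w\rangle$ on $\Lambda_C$. By linear programming duality, $y^0$ maximizes $\langle\cdot,w+A\alpha_0\rangle$ on $Y_C$ for some $\alpha_0\in N$. Replacing $w$ by $w+A\alpha_0$ changes neither the hypothesis nor the conclusion. We may thus assume that $y^0$ maximizes $\langle\cdot,w\rangle$ on $Y_C$.

Write $w=\lim_k(F'(x_k)u_k+l_k)$ with $l_k\in L_C$. The vectors $u_k$ and $l_k$ may be unbounded. On the closed unit ball of $N$, define
$$
\Phi_k(\alpha)=l_k+\frac{F(x_k+t_k(u_k+\alpha))-F(x_k)}{t_k}.
$$
We choose $t_k>0$ so small that, throughout this ball:

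- $t_k(\|u_k\|+1)\le1/k$;
- $|\Phi_k(\alpha)-l_k-F'(x_k)(u_k+\alpha)|\le1/k$;
- every $\ell_i$ that is nonzero on $C$ has the same sign at $F(x_k+t_k(u_k+\alpha))$ as on $C$.

Then $\Phi_k(\alpha)\to w+A\alpha$ and $\Phi_k'(\alpha)\to A|_N$, uniformly on the ball.

Fix $R>\max_{y\in\Lambda_C}|y|$, and let $\gamma$ be the support function of $Y^R=\{y\in Y_C:|y|\le R\}$. Let $\alpha_k$ minimize
$$
\gamma(\Phi_k(\alpha))-\langle\bar v,\alpha\rangle+\tfrac12\|\alpha\|^2
$$
on the ball. These functions converge uniformly. Their limit is at least $\langle y^0,w\rangle+\frac12\|\alpha\|^2$, with equality at $\alpha=0$. Hence $\alpha_k\to0$ and $w_k:=\Phi_k(\alpha_k)\to w$.

For large $k$ the minimum is interior. There is then a maximizer $y_k$ of $\langle\cdot,w_k\rangle$ on $Y^R$ with
$$
\Phi_k'(\alpha_k)^*y_k=\bar v-\alpha_k.
$$
Along a subsequence, $y_k\to y\in Y_C$ with $A^*y=\bar v$. Thus $y\in\Lambda_C$, and eventually $|y_k|<R$. By convexity, $y_k$ then maximizes $\langle\cdot,w_k\rangle$ on all of $Y_C$. So $C_{w_k}\subset D$ and $y_k\in Y_{C_{w_k}}$, by (6.6).

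Pass to a subsequence on which $C_{w_k}$ is a fixed cell $C'$. Then $C\subset\operatorname{cl}C'$ and $y\in\Lambda_{C'}$. The points $x_k'=x_k+t_k(u_k+\alpha_k)$ converge to $\bar x$ and satisfy
$$
F(x_k')=F(x_k)+t_k(w_k-l_k).
$$
The sign rule for $C_{w_k}$ and the choice of $t_k$ give $F(x_k')\in C'$. Hence $C'$ is reached by $(x_k')$.

By (6.6), every element of $\Lambda_{C'}$ maximizes each $\langle\cdot,w_k\rangle$ on $Y_C$. In the limit it maximizes $\langle\cdot,w\rangle$, which gives the required inclusion. Finally, $C'=C$ would force $w_k\in L_C$, and hence $w\in L_C$. ∎

### 6.3 The formula under full amenability

We now apply Theorem 3.4 with the inverse images of the cells as pieces.

**Theorem 6.2.** *Let $f=g\circ F$ near $\bar x$, where $F$ is a $C^2$ mapping into $\mathbb R^m$, $g$ is proper, convex and piecewise linear-quadratic, and (6.1) holds. Then, for every $\bar v\in\partial f(\bar x)$,*
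$$
\operatorname{uqg}f(\bar x|\bar v)=\inf_{\|\xi\|=1}d^2_{*,s}f(\bar x|\bar v)(\xi).
$$

*Proof.* Put $s=\operatorname{uqg}f(\bar x|\bar v)>-\infty$. By (2.3), we may assume that $s<\infty$, and we must show that $\operatorname{crv}f(\bar x|\bar v)\le s$.

*Step 1: curvature inside a cell.* Let $\mathcal P$ consist of the sets $U\cap F^{-1}(C)$ and of $\mathcal H\setminus U$, where $U$ is a small neighborhood of $\bar x$. Theorem 3.4 gives graph pairs $(x_k,v_k)\to(\bar x,\bar v)$ with $\mathcal P$-curvatures $c_k\to s$ in unit directions $\xi_k$. Along a subsequence, all $F(x_k)$ lie in one cell $C$, and there are multipliers $y_k\in\Lambda(x_k,v_k)$ converging to some $\bar y\in\Lambda_C$. In particular, $C$ is reached by $(x_k)$.

Fix $k$, and let $\tau_j\to0$ and $\xi_{k,j}\to\xi_k$ define $c_k$. With $b_k=F''(x_k)(\xi_k,\xi_k)$, the increments
$$
F(x_k+\tau_j\xi_{k,j})-F(x_k)=\tau_jF'(x_k)\xi_{k,j}+\tfrac12\tau_j^2b_k+o(\tau_j^2)
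$$
belong to $L_C$. Since subspaces of $\mathbb R^m$ are closed,
$$
F'(x_k)\xi_k\in L_C,\qquad b_k\in\operatorname{rge}F'(x_k)+L_C.
$$
By (6.4), $c_k=\langle y_k,b_k\rangle+q_C(F'(x_k)\xi_k)$. Along a further subsequence, $A\xi_k\to a\in L_C$ and $b_k\to b$. Therefore
$$
s=\langle\bar y,b\rangle+q_C(a).\tag{6.7}
$$

*Step 2: removal of the degeneracy.* Lemma 6.1 with $w=-b$ gives a reached cell $C'$ such that
$$
C\subset\operatorname{cl}C',\qquad\langle y,b\rangle\le\langle\bar y,b\rangle\quad\text{for all }y\in\Lambda_{C'}.\tag{6.8}
$$
Among all reached cells satisfying (6.8), choose $C'$ of largest dimension, and let it be reached by $(x_k')$. Let $\Pi$ be the orthogonal projection onto $L_{C'}^\perp$, and put $B_k=\Pi F'(x_k')$ and $B=\Pi A$. Since $B_k\to B$ in norm, $\operatorname{rank}B_k\ge\operatorname{rank}B$ for large $k$.

Suppose that this inequality is strict infinitely often. For these indices, there are unit vectors in $\operatorname{rge}F'(x_k')+L_{C'}$ orthogonal to $\operatorname{rge}A+L_{C'}$. A subsequence converges to some $w\notin\operatorname{rge}A+L_{C'}$. Lemma 6.1 gives a reached cell $C''\ne C'$ with $C'\subset\operatorname{cl}C''$ and $\Lambda_{C''}\subset\Lambda_{C'}$. It satisfies (6.8) and has larger dimension, a contradiction. The ranks are therefore eventually equal.

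*Step 3: fixed directions.* On the finite-dimensional space $M=(\ker B)^\perp$, the operators $B_k$ are uniformly bounded below for large $k$. Equality of the ranks gives $B_k(M)=\operatorname{rge}B_k$. Given $\eta\in\ker B$, we can thus find $\zeta_k\in M$ with $B_k\zeta_k=B_k\eta$, and then $\zeta_k\to0$. The vectors $\eta_k=\eta-\zeta_k$ converge to $\eta$ and satisfy $F'(x_k')\eta_k\in L_{C'}$.

Choose $v_k'\in\partial f(x_k')$ converging to $\bar v$. By (6.3) and (6.4),
$$
d^2f(x_k'|v_k')(\eta_k)\le q_{C'}(F'(x_k')\eta_k)+\max_{y\in\Lambda(x_k',v_k')}\langle y,F''(x_k')(\eta_k,\eta_k)\rangle.
$$
Proposition 2.1(iii) now gives, for every $\eta\in\ker B$,
$$
d^2_{*,s}f(\bar x|\bar v)(\eta)\le q_{C'}(A\eta)+\max_{y\in\Lambda_{C'}}\langle y,F''(\bar x)(\eta,\eta)\rangle.\tag{6.9}
$$

Since $B\xi_k\to\Pi a=0$ and $B$ has finite rank, the projections $\hat\xi_k$ of $\xi_k$ onto $\ker B$ satisfy $\|\hat\xi_k-\xi_k\|\to0$. Insert them in (6.9). Using $q_{C'}(a)=q_C(a)$, (6.8) and (6.7), we obtain
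$$
\limsup_kd^2_{*,s}f(\bar x|\bar v)(\hat\xi_k)\le q_C(a)+\langle\bar y,b\rangle=s.
$$
As $\|\hat\xi_k\|\to1$, homogeneity gives $\operatorname{crv}f(\bar x|\bar v)\le s$. ∎

**Remark 6.3.** The theorem covers maxima of finitely many $C^2$ functions. It also covers a $C^2$ objective subject to finitely many $C^2$ equality and inequality constraints, where (6.1) is the Mangasarian–Fromovitz condition.

Directional compactness can fail for nonsmooth members of this class. Take $f(t,b)=|t|+\frac12\langle Kb,b\rangle$ on $\mathbb R\times\ell^2$, with $K$ compact, nonnegative and injective. At the base pair $(0,0)$, the quotient in direction $(t,b)$ is $2|t|/\tau+\langle Kb,b\rangle$. Its infimum on the unit sphere is $0$, and no norm-convergent sequence of unit directions approaches this value.

## 7 A conic example and the limits of amenability

One might suspect that Theorem 6.2 depends only on the finite dimension of the outer space. The next example shows that the piecewise linear-quadratic assumption cannot simply be dropped.

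Let $\mathcal H=\mathbb R\times\mathbb R\times\ell^2$, write $x=(p,a,b)$, and let $Ke_n=n^{-2}e_n$. Define $F=(u,w)$ and $f$ by
$$
u(x)=\tfrac12(a^2-\|b\|^2),\qquad w(x)=\tfrac12\big(p^2+\langle Kb,b\rangle\big)-\|b\|^4,
$$
$$
f(x)=pa+a^2+\|b\|^2+|F(x)|.\tag{7.1}
$$
This is a finite convex function on $\mathbb R^3$ composed with a polynomial mapping, so the qualification condition holds trivially. Near $0$, adding a multiple of $\|\cdot\|^2$ makes $f$ convex.

**Proposition 7.1.** *For the function (7.1),*
$$
\operatorname{uqg}f(0|0)\le-\tfrac{22}{19}<-1=\operatorname{crv}f(0|0).
$$

*Proof.* For $\xi=(\pi,\alpha,\beta)\in\mathcal H$ and $y\in\mathbb R^2$, put
$$
Q_y(\xi)=2\pi\alpha+(2+y_1)\alpha^2+(2-y_1)\|\beta\|^2+y_2\big(\pi^2+\langle K\beta,\beta\rangle\big).
$$
Where $F(x)\ne0$, the function $f$ is smooth. With $y=F(x)/|F(x)|$,
$$
f''(x)(\xi,\xi)=Q_y(\xi)+\frac{\big(y_2u'(x)\xi-y_1w'(x)\xi\big)^2}{|F(x)|}+O(\|x\|^2\|\xi\|^2).\tag{7.2}
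$$

At $x^n=(0,1/n,e_n/n)$ we have $y=(0,-1)$. The middle term of (7.2) vanishes in the directions $(1,0,0)$ and $(6,-1,-e_n)$. The corresponding values of (7.2) tend to $-1$ and $-44$, and the second direction has squared norm $38$. By Proposition 2.1 and (2.3), $\operatorname{crv}f(0|0)\le-1$ and $\operatorname{uqg}f(0|0)\le-22/19$.

It remains to show that $d^2_{*,s}f(0|0)(\xi)\ge-\pi^2$. Take an admissible sequence and $\xi_k\to\xi$.

Suppose first that $\alpha=0$. The chain rule and convexity of the norm give $\Delta_k(\xi_k)\ge Q_{y^k}(\xi)+o(1)$ for some $|y^k|\le1$. Since $\|K\|=1$, we have $Q_{y^k}(\xi)\ge-\pi^2$.

Suppose next that $\alpha\ne0$. We claim that
$$
\liminf f''(x)(\xi',\xi')\ge-\pi^2\quad\text{as }x\to0,\ F(x)\ne0,\ \xi'\to\xi.\tag{7.3}
$$
We may argue along a sequence on which $y\to\bar y$. If $\bar y_2\ge0$, then $Q_{\bar y}(\xi)\ge2\pi\alpha+\alpha^2\ge-\pi^2$. If $\bar y_2<0$, then eventually $w(x)<0$, and hence
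$$
p^2+\langle Kb,b\rangle<2\|b\|^4,\qquad|F(x)|=|w(x)|/|y_2|=O(\|b\|^4).
$$
These relations imply that $b/\|b\|\rightharpoonup0$ and $|a|/\|b\|\to1$. Consequently,
$$
|u'(x)\xi'|=(|\alpha|+o(1))\|b\|,\qquad w'(x)\xi'=O(\|b\|^2).
$$
The middle term of (7.2) then tends to $\infty$. This proves (7.3).

For large $k$ we have $\alpha_k\ne0$, and $F$ has only finitely many zeros on the line $x_k+t\xi_k$. Indeed, $w$ has degree four on this line if $\beta_k\ne0$, and $u$ has degree two if $\beta_k=0$. The function $\varphi_k(t)=f(x_k+t\xi_k)$ is convex up to a quadratic term. Its derivative can therefore jump only upward, and its right derivative at $0$ is at least $\langle v_k,\xi_k\rangle$.

Given $\varepsilon>0$, it follows from (7.3) that $\varphi_k(t)+\frac12(\pi^2+\varepsilon)t^2$ is convex on $[0,\tau_k]$ for large $k$. Hence $\Delta_k(\xi_k)\ge-\pi^2-\varepsilon$, as required. ∎

After adding $\frac s2\|\cdot\|^2$ with $1<s<22/19$, we obtain a function with positive lower curvature and negative modulus. Thus the gap can affect even the sign of the modulus.

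## 8 Conclusion and perspectives

The strong strict second subderivative determines the modulus of uniform quadratic growth of every proper lower semicontinuous function on a Hilbert space, provided that it is known at neighboring graph pairs and in the zero direction. The formula at a single pair can fail for only two reasons: a lack of prox-regularity, or a failure of lower semicontinuity of the lower curvature. Neither occurs for fully amenable functions with finite-dimensional outer space. The second can occur at every point of a convex $C^{1,1}$ function, and it can occur for a simple conic composition.

Two questions are left open. The first is to describe all convex outer functions on $\mathbb R^m$ for which Theorem 6.2 remains true. The second, raised in [1] and not addressed here, is to compute the modulus of the $L^1$-penalized Dirichlet energy at unsaturated multipliers.

## References

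[1] S. Adly and R. T. Rockafellar. *Uniform quadratic growth and second-order variational curvature in Hilbert spaces.* Preprint.

[2] S. Adly and R. T. Rockafellar. *Variational modulus of convexity under Moreau envelopes: attenuation, recovery, and oracle tuning.* SIAM J. Optim., to appear; HAL hal-05563788v2. (The factor $s/(1+\lambda s)$ in (3.6) is the one in their finite-dimensional transmission rule.)

[3] F. Bernard and L. Thibault. *Prox-regular functions in Hilbert spaces.* J. Math. Anal. Appl. **303** (2005), 1–14.

[4] N. H. Chieu, L. V. Hien, and T. T. A. Nghia. *Characterization of tilt stability via subgradient graphical derivative with applications to nonlinear programming.* arXiv:1705.09745.

[5] C. Christof and G. Wachsmuth. *No-gap second-order conditions via a directional curvature functional.* arXiv:1707.07579.

[6] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski. *Nonsmooth Analysis and Control Theory.* Springer, New York, 1998.

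[7] J. G. Garrido. *Characterization of strong local maximal monotonicity through graphical derivatives.* Set-Valued Var. Anal. **33** (2025), article 35.

[8] H. Gfrerer and B. S. Mordukhovich. *Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions.* arXiv:1503.04548.

[9] N. T. V. Hang and M. E. Sarabi. *A chain rule for strict twice epi-differentiability and its applications.* SIAM J. Optim. **34** (2024), 918–945.

[10] P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich, and V. T. Phat. *Variational and strong variational convexity in infinite-dimensional variational analysis.* SIAM J. Optim. **34** (2024), 2756–2787.

[11] B. S. Mordukhovich and T. T. A. Nghia. *Second-order variational analysis and characterizations of tilt-stable optimal solutions in infinite-dimensional spaces.* Nonlinear Anal. **86** (2013), 159–180.

[12] V. T. Phat and R. T. Rockafellar. *Convexity characterizations of functions and sets via variational modulus of convexity.* arXiv:2611.39392.

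[13] R. A. Poliquin and R. T. Rockafellar. *Prox-regular functions in variational analysis.* Trans. Amer. Math. Soc. **348** (1996), 1805–1838.

[14] R. T. Rockafellar. *Derivative tests for prox-regularity and the modulus of convexity.* J. Convex Anal. **33** (2026), 243–266.

[15] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis.* Springer, Berlin, 1998.
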